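# Intervention Complexity versus Running Time in a Fixed Causal MDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study causal Markov decision processes (MDPs) with three stages, known transitions and unknown rewards. We ask whether an efficient algorithm can attain the optimal intervention complexity of a given MDP. It cannot, assuming that noisy sparse parities are hard to learn. For every $\eta>0$ we construct an MDP with $S$ states and boundedly many interventions per state in which $S^{\eta}$ rounds give simple regret $\eta$ for every reward function. Yet every polynomial-time algorithm has regret close to $1/2$ after $S^{1/2-\eta}$ rounds, even with unlimited preprocessing of the MDP. A semidefinite program shows that the exponent $1/2$ is exact. Under a subexponential assumption the gap becomes exponential. A polynomial gap remains when every stage carries a decision.

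## 1 Introduction

Causal reinforcement learning asks how many experiments can be saved by knowing the structure of an environment. In causal bandits [18], one intervention reveals information about many others, and the simple regret depends on a structural parameter in place of the number of interventions.

Madhavan, Maiti, Sinha and Barman [20] carried this idea to two-stage causal MDPs. Their algorithm chooses its exploration frequencies by a convex program, whose value $\lambda$ controls its regret. They prove a matching lower bound for a family of transition matrices. They also propose multi-stage MDPs as the next step, and anticipate an algorithm that solves optimization problems at the successive stages.

Behind this proposal lies a general question. Fix an MDP and an accuracy. Some smallest number of rounds suffices to reach that accuracy whatever the rewards are, and we call this number the *intervention complexity* of the MDP. Does a tractable algorithm attain it?

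There is good reason to expect one. The model is tabular, so planning takes linear time. In the worst case over all MDPs of a given size, efficient algorithms achieve optimal rates [6]. We show that the answer is nevertheless negative with three stages, and that the loss is not bounded by any polynomial in the intervention complexity.

A stylized example shows where the difficulty comes from. A clinic sees patients with many different presentations. A treatment moves the patient to a physiological profile according to a known law, and recovery depends only on that profile. A small trial observes few of the profiles. However, the treatments available at different presentations lead to overlapping sets of profiles. The overlap can force some near-optimal policy to have a short description, whatever the recovery probabilities are. A small trial then contains enough information to find such a policy, but extracting it may require solving a hard inference problem.

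### 1.1 Additional Related Work

Lu, Meisami and Tewari [19] study causal MDPs under cumulative regret. Madhavan et al. [21] extend the two-stage analysis to more general causal graphs.

Computational barriers in reinforcement learning are known for linear value functions [14] and for block MDPs [13]. There the state space is too large to enumerate, whereas our learners may take time polynomial in the full transition table. Boone and Maillard [8] show that an asymptotic regret lower bound is hard to compute for discrete model classes. Al-Marjani, Tirinzoni and Kaufmann [3] ask whether a reward-dependent lower bound can be attained efficiently as the failure probability vanishes. We do not address that question: our benchmark is the worst case over rewards.

The closest work in technique comes from supervised learning. Daniely, Linial and Shalev-Shwartz [9] derive tradeoffs between samples and time from random constraint satisfaction problems. Barak and Moitra [7] connect tensor completion to random XOR formulas. Our reduction follows their approach. These works restrict the comparator to halfspaces or low-rank tensors, whereas we restrict neither the rewards nor the policies.

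To remove that restriction we build into the transitions the sampling theorem for dense constraint satisfaction problems [12, 4, 1]. Our efficient algorithm uses the max-norm relaxation of Srebro and Shraibman [24]. Approximating an absolute value by a polynomial is a standard estimation device; see [5]. Kong, Valiant and Brunskill [15] show that estimating an optimal value can be cheaper than learning a policy, and our second family exploits this effect. Maiti, Xu and Jamieson [22] obtain a polynomial gain from adaptivity in linear bandits in a similar spirit.

### 1.2 Our Contributions

We prove the following separations (Theorem 3). Here $S$ is the number of states and $\eta>0$ is an arbitrarily small constant.

| MDP | Rounds, unlimited time | Rounds, polynomial time | Regret achieved / forced |
|---|---|---|---|
| No choice at the final states | $S^{\eta}$ suffice | $S^{1/2}$ suffice, $S^{1/2-\eta}$ do not | $\eta$ / $\frac12-\eta$ |
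| A decision at every stage | $S^{2/3+\eta}$ suffice, $S^{2/3-\eta}$ do not | $S^{5/6}$ suffice, $S^{5/6-\eta}$ do not | $\frac18+\eta$ / $\frac14-\eta$ |
| Growing number of interventions | $T=\operatorname{polylog}S$ suffice | $2^{T^{c}}$ do not | $\eta$ / $\frac12-\eta$ |

The upper bounds are unconditional. The computational lower bounds assume the hardness of sparse learning parity with noise (LPN), in a subexponential form for the last row.

In each case the MDP is fixed before the learner is chosen, and the learner may depend on it arbitrarily. Thus no precomputed exploration design, convex or otherwise, closes the gap. To our knowledge, this is the first computational–statistical gap for the worst-case learning of rewards in a fixed tabular MDP.

## 2 Notation and Preliminaries

**Causal MDPs.** A round starts at state $0$, passes through a *middle state* and a *final state*, and ends with a reward in $\{0,1\}$. As in [20], each state carries a parallel causal graph, and the learner performs an atomic intervention there.

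In our instances every causal variable equals $0$ unless it is set to $1$. A state with $A-1$ variables therefore offers $A$ distinct choices: set one variable to $1$, or leave all at $0$. We call these choices *actions*. Our instances are thus also ordinary tabular MDPs.

The transitions are known. Action $a$ at final state $i$ gives a Bernoulli reward whose mean $\theta(i,a)\in[0,1]$ is unknown and arbitrary. A policy $\pi$ assigns an action to every state. Write $V^\pi$ for its expected reward and $V^*=\max_\pi V^\pi$. A learner plays at most $T$ rounds and returns a policy $\widehat\pi$. Its simple regret is
$$\mathrm{Regret}_T=\sup_\theta\ \mathbb E\big[V^*-V^{\widehat\pi}\big].$$

A learner is *efficient* if it is a randomized algorithm whose running time and advice length are polynomial in the size of the transition table. The advice may be any function of that table. This models unlimited preprocessing.

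**Hardness assumptions.** Let $X=[n]^r$. An *assignment* $f$ consists of functions $f_1,\dots,f_r:[n]\to\{\pm1\}$, and we write $f(x)=\prod_i f_i(x_i)$. There are $2^{rn}$ assignments.

A *challenge* is a list of $M$ pairs $(x,y)$ whose points $x$ are independent and uniform in $X$. In a *null* challenge the signs $y$ are independent and uniform. In a *planted* challenge, a uniform assignment $f$ is drawn, and each $y$ equals $f(x)$, flipped independently with probability $\nu$.

**Hypothesis 1 (sparse LPN).** For all constants $r\ge3$, $\nu\in(0,1/2)$ and $s<r/2$, circuits of size $\mathrm{poly}(n)$ distinguish planted from null challenges of length $\lfloor n^s\rfloor$ with advantage $o(1)$.

This standard assumption goes back to Feige [10] and Alekhnovich [2]. The threshold $r/2$ is supported by lower bounds for statistical algorithms [11] and for sum-of-squares proofs [16]. Our $r$-partite form follows from the usual one on $rn$ variables: keep the equations that have one variable in each of $r$ equal parts.

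**Hypothesis 2 (subexponential sparse LPN).** There is $\kappa\in(0,1)$ such that, for all constants $\gamma\in(0,\kappa)$ and $\nu\in(0,1/2)$, the following holds. With $r=\lceil n^\gamma\rceil$, circuits of size $2^{n^\kappa}$ distinguish planted from null challenges of length $\lfloor n^{r/4}\rfloor$ with advantage $o(1)$.

Hypothesis 2 is less well studied. It extrapolates the known tradeoff between time and samples [23] to growing $r$. We use it only for the exponential gap.

**Boxes.** Fix $\delta\in(0,1/10]$, and set
$$t=\lceil 9r^2/\delta^2\rceil,\qquad m=\lceil 9r^2t/\delta^2\rceil=O(r^4/\delta^4).$$
A *box* is an array $B\in[n]^{r\times m}$, and a *labelling* is an array $\alpha\in\{\pm1\}^{r\times m}$. An *index* $j\in[m]^r$ selects a point and a sign:
$$B(j)=(B_{1,j_1},\dots,B_{r,j_r})\in X,\qquad \alpha(j)=\prod_i\alpha_{i,j_i}.$$
An assignment $f$ induces the labelling $\alpha_{i,l}=f_i(B_{i,l})$, for which $\alpha(j)=f(B(j))$. For $v:X\times\{\pm1\}\to[0,1]$, define
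$$\mathrm{loc}_B(v)=\max_\alpha\ \mathbb E_j\, v\big(B(j),\alpha(j)\big),$$
where $j$ is uniform. The next lemma says that labelling each box separately is hardly better than using one assignment for all boxes. It is proved in Appendix A.

**Lemma 1.** There is a list $\mathcal B$ of $\Theta(\delta^{-3}rn^r\log n)$ boxes with the following properties. Let $\mu$ be the law of $B(j)$ for uniform $B\in\mathcal B$ and uniform $j$.

1. For every $x\in X$, we have $|n^r\mu(x)-1|\le\delta$.
2. For every $v:X\times\{\pm1\}\to[0,1]$,
$$\mathbb E_{B\in\mathcal B}\,\mathrm{loc}_B(v)\le\max_f\ \mathbb E_{x\sim\mu}\,v(x,f(x))+4\delta.$$

**The instances.** Fix such a list. For $L\in\{1,2\}$, the MDP $\mathcal M_L$ has $J$ *rows*. We take $J=1$ for $L=1$. For $L=2$ we take $r$ even and $J=n^{r/2}$.

- At state $0$ the learner chooses a row $u\in[J]$ and moves to the middle state $(u,B)$, with $B$ uniform in $\mathcal B$.
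- At $(u,B)$ it chooses a labelling $\alpha$ and moves to the final state $(u,B(j),\alpha(j))$, with $j$ uniform.
- Each final state $(u,x,\sigma)\in[J]\times X\times\{\pm1\}$ has $L$ actions, numbered from $0$.

For constant $r$ and $\delta$, there are $S=\Theta(Jn^r\log n)$ states. Every state other than $0$ has a bounded number of actions.

The point $x$ reached in a round has law $\mu$, whatever the learner does. A *middle rule* $\pi$ assigns a distribution over labellings to each box. Its *bias* is the function $Y^\pi(x)=\mathbb E[\sigma\mid x]$, which is linear in $\pi$. The rule induced by an assignment $f$ has bias $f$. For a real function $v$ on final states, put
$$W_u(v,Y)=\sum_{x\in X}\mu(x)\left[\frac{1+Y(x)}2\,v(u,x,+1)+\frac{1-Y(x)}2\,v(u,x,-1)\right].$$

Let $V(i)=\max_a\theta(i,a)$. Then $W_u(V,Y^\pi)$ is the value of choosing row $u$, following $\pi$, and acting optimally at the final state. Lemma 1 gives, for every $\theta$ and every policy $\pi'$ that chooses row $u$,
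$$V^{\pi'}\le\max_f W_u(V,f)+4\delta. \tag{1}$$

## 3 Main Algorithm and its Analysis

Our algorithm explores uniformly, forms unbiased estimates at the final states, and optimizes over a class $\mathcal K$ of middle rules. We use two classes.

- $\mathcal K_{\rm asg}$ consists of the rules induced by assignments.
- For even $r$, view a function on $X$ as a matrix whose two indices are the first and last $r/2$ coordinates. The class $\mathcal K_{\rm sdp}$ consists of the rules whose bias has the form $Y(x',x'')=\langle p_{x'},q_{x''}\rangle$ for vectors of Euclidean norm at most $1$.

Every assignment is a rank-one sign matrix, so $\mathcal K_{\rm asg}\subseteq\mathcal K_{\rm sdp}$. Throughout, $C$ and $c$ denote sufficiently large and sufficiently small absolute constants.

**Algorithm 1** (input: a class $\mathcal K$ and a number $\tau\le n^r$).

1. For each row $u$, play an independent $\mathrm{Poisson}(\tau)$ number of rounds. Use first action $u$ and uniformly random actions afterwards.
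2. Let $p_i$ be the probability that final state $i$ is visited at least $L$ times in Step 1. If it was visited fewer times, set $\widehat v(i)=0$. Otherwise, write $(a,R)$ for the action and reward at its first visit and, if $L=2$, $(a',R')$ for those at its second. Set
$$\widehat v(i)=\begin{cases}R/p_i,&L=1,\\[2pt] \big(R+2(-1)^{a+a'}RR'\big)/p_i,&L=2.\end{cases}$$
3. Find a row $\widehat u$ and a rule $\pi\in\mathcal K$ that maximize $W_u(\widehat v,Y^\pi)$ to within $\delta$.
4. If $L=2$, play $\mathrm{Poisson}(Cn^r/\delta^2)$ fresh rounds in row $\widehat u$ with uniformly random actions. Select the empirically better action at each of its final states.
5. Return row $\widehat u$, a labelling drawn from $\pi$ for each box, and the selected final actions.

If the total number of rounds would exceed twice its mean, the algorithm stops and returns an arbitrary policy.

**Theorem 1.** Fix $\delta$, and let $n$ be large. Put $\Delta_1=0$ and $\Delta_2=1/8$. For a suitable $\tau$, Algorithm 1 has regret at most $\Delta_L+14\delta$ on $\mathcal M_L$, with the following numbers of rounds.

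- (a) With $\mathcal K_{\rm asg}$: $O(rn)$ rounds on $\mathcal M_1$, and $O(n^{r+1/2})$ rounds on $\mathcal M_2$.
- (b) With $\mathcal K_{\rm sdp}$: $O(n^{r/2})$ rounds on $\mathcal M_1$, and $O(n^{5r/4})$ rounds on $\mathcal M_2$. This version runs in polynomial time.

Here $r\ge4$ is an even constant, except that the bound for $\mathcal M_1$ in (a) holds uniformly for all $r\ge2$.

### 3.1 Proof of Theorem 1

We first identify what Step 2 estimates. For $L=1$, let $\varphi=V$. For $L=2$, let
$$\varphi(i)=\frac{\theta(i,0)+\theta(i,1)}2+\frac{(\theta(i,0)-\theta(i,1))^2}2 .$$
In the latter case, $\mathbb E[(-1)^aR]=(\theta(i,0)-\theta(i,1))/2$, and the two visits are independent. Hence $\mathbb E\,\widehat v(i)=\varphi(i)$ in both cases.

For $L=2$ and $z=|\theta(i,0)-\theta(i,1)|$, we have $V(i)-\varphi(i)=(z-z^2)/2$. So in both cases
$$0\le V-\varphi\le\Delta_L. \tag{2}$$

Let $\mathcal G$ be the set of assignments in case (a), and the set of rank-one sign matrices in case (b). Then $|\mathcal G|\le2^d$, where $d=rn$ and $d=2n^{r/2}$ respectively. Choose $\tau$ so that
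$$Q:=n^r(\tau/n^r)^L=C\delta^{-2}\big(d+\ln(J/\delta)\big). \tag{3}$$
For large $n$ this gives $\tau\le n^r$.

**Definition.** The *good event* is that $|W_u(\widehat v-\varphi,g)|\le\delta$ for all rows $u$ and all $g\in\mathcal G$.

**Lemma 2.** The good event has probability at least $1-\delta$.

*Proof.* Under a uniform labelling, the sign $\sigma$ is uniform and independent of $x$. The visit counts of the final states in Step 1 are therefore independent Poisson variables. The count of $(u,x,\sigma)$ has mean $\tau\mu(x)/2\in[\tau/(4n^r),1]$. Consequently
$$p_i\ge\frac1{2e}\Big(\frac{\tau}{4n^r}\Big)^L\ge\frac{cQ}{n^r}.$$

Fix $u$ and $g$. Then $W_u(\widehat v,g)$ is the sum of the independent variables $Z_x=\mu(x)\,\widehat v(u,x,g(x))$. They satisfy $|Z_x|\le6/(cQ)$ and $\sum_x\mathbb E|Z_x|\le3$, so $\sum_x\mathbb EZ_x^2\le18/(cQ)$. Bernstein's inequality gives
$$\mathbb P\{|W_u(\widehat v-\varphi,g)|>\delta\}\le2\exp(-c'\delta^2Q)$$
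for an absolute constant $c'>0$. By (3), a union bound over at most $J2^d$ pairs $(u,g)$ completes the proof. ∎

**Lemma 3.** Under the good event, $|W_u(\widehat v-\varphi,Y^\pi)|\le3\delta$ for all $u$ and all $\pi\in\mathcal K$.

*Proof.* Case (a) is immediate. In case (b), write $W_u(\widehat v-\varphi,Y)=b+\langle Y,Z\rangle$, where the number $b$ and the matrix $Z$ do not depend on $Y$. The set $\mathcal G$ is closed under negation. Hence $|b|\le\delta$, and $|\langle g,Z\rangle|\le\delta$ for every $g\in\mathcal G$.

Grothendieck's inequality, whose real constant is less than $2$ [17], states that
$$|\langle Y,Z\rangle|\le2\max_{g\in\mathcal G}|\langle g,Z\rangle|$$
whenever the entries of $Y$ are inner products of vectors of norm at most $1$. The claim follows. ∎

We now bound the regret. Suppose that the good event holds, and let $\widehat Y$ be the bias of the rule found in Step 3. Then
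$$\begin{aligned}
W_{\widehat u}(V,\widehat Y)&\ge W_{\widehat u}(\varphi,\widehat Y)\\
&\ge\max_{u,f}W_u(\varphi,f)-7\delta\\
&\ge V^*-\Delta_L-11\delta .
\end{aligned}$$
The first line uses (2). The second uses Lemma 3 twice, the tolerance in Step 3, and $\mathcal K_{\rm asg}\subseteq\mathcal K$. The third uses (2) and (1).

In Step 4, every final state–action pair in row $\widehat u$ receives a Poisson number of samples with mean at least $C/(8\delta^2)$. Each empirical mean thus has expected absolute error at most $\delta/2$. The selected action loses at most $\delta$ in expectation at each state, and these samples are independent of $\widehat Y$. The random choices in Step 5 preserve the expected value.

The good event fails with probability at most $\delta$. For large $n$, the algorithm also stops early with probability at most $\delta$. Altogether, the regret is at most $\Delta_L+14\delta$.

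On $\mathcal M_1$ the number of rounds is $O(Q)=O(d)$. On $\mathcal M_2$ it is $O(J\sqrt{Qn^r}+n^r)=O(n^r\sqrt d)$. Substituting the two values of $d$ gives the four stated bounds.

Finally, $\pi\in\mathcal K_{\rm sdp}$ holds exactly when $Y^\pi$ is the off-diagonal block of a positive semidefinite matrix with diagonal entries at most $1$. For each row, Step 3 is therefore a semidefinite program of polynomial size. Its feasible region is bounded. The uniform rule, together with half the identity matrix, is strictly feasible. The program can thus be solved to within $\delta$ in polynomial time. ∎

## 4 Lower Bound

We now show that the exponents in Theorem 1(b) are essentially the best available to efficient learners.

**Theorem 2.** Fix an even $r\ge4$, the parameter $\delta$, and $\nu\in(0,1/2)$.

- (a) Under Hypothesis 1, every efficient learner on $\mathcal M_1$ with $T\le n^{r/2-1}$ has
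$$\mathrm{Regret}_T\ge\tfrac12-\nu-o(1).$$
- (b) Under Hypothesis 1, every efficient learner on $\mathcal M_2$ with $T\le n^{5r/4-1}$ has
$$\mathrm{Regret}_T\ge\tfrac14-\tfrac\nu2-5\delta-o(1).$$
- (c) Unconditionally, every learner on $\mathcal M_2$ has $\mathrm{Regret}_T\ge\frac12-T/n^r$.

### 4.1 Theorem 2: Proof Setup

We turn a learner into a circuit that distinguishes planted from null challenges. The MDP and the learner's advice are hard-wired into the circuit. Random choices are implemented with negligible rounding error, and the circuit's coins can be fixed by averaging.

The transitions in a round are determined by the learner's actions and by a uniform pair $(B,j)$. The learner sees $B$ before choosing its labelling, and $j$ is used afterwards.

Such a pair can be generated from a uniform point $x\in X$. *Accept* $x$ with probability $n^r\mu(x)/2$, which is at most $1$ by Lemma 1. Then draw $(B,j)$ uniformly among the pairs with $B(j)=x$. A uniform point is accepted with probability $1/2$, and an accepted point has law $\mu$. The resulting pair $(B,j)$ is therefore uniform.

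### 4.2 Proof of Theorem 2(a)

We prove a statement that also covers growing $r$.

**Lemma 4.** Let $M\to\infty$, and consider a learner on $\mathcal M_1$ with $T\le M/4-1$. There is a circuit that distinguishes planted from null challenges of length $M$ with advantage at least
$$\tfrac12-\nu-\mathrm{Regret}_T-o(1).$$
Its size is polynomial in $M$, the size of the MDP, and the learner's time and advice length.

*Proof.* The circuit applies the acceptance step to each challenge pair $(x,y)$. Fewer than $T+1$ pairs are accepted with probability $o(1)$, and in that case it outputs $0$.

Otherwise, it uses one accepted pair for each round. It shows the box $B$, receives a labelling $\alpha$, moves to the final state with point $x$ and sign $\alpha(j)$, and gives reward $\mathbb 1\{\alpha(j)=y\}$. After $T$ rounds it plays one more round with the returned policy, and outputs that reward.

For a null challenge the last reward is a fair coin, so the output is $1$ with probability at most $1/2$.

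For a challenge planted with $f$, the simulation is an exact run of $\mathcal M_1$. The mean reward is $1-\nu$ at states with $\sigma=f(x)$, and $\nu$ at the others. The policy induced by $f$ has value $1-\nu$. So the output is $1$ with probability at least $1-\nu-\mathrm{Regret}_T-o(1)$. ∎

Take $M=\lfloor n^{(r-1)/2}\rfloor$. Hypothesis 1 says that the advantage is $o(1)$, which proves part (a). ∎

### 4.3 Proof of Theorem 2(b) and 2(c)

Call a final state *decisive* if one of its two actions, chosen by an independent fair coin, has mean $1$ and the other has mean $0$. Call it *neutral* if both actions have mean $1/2$. These states have values $1$ and $1/2$ respectively. However, a single visit returns a fair coin in either case, whichever action is played.

We define a distribution over reward functions. Choose a uniform row $u^*$ and a uniform assignment $f$. For each $x$, let $y_{u^*}(x)$ equal $f(x)$, flipped independently with probability $\nu$. For $u\ne u^*$, let the signs $y_u(x)$ be independent and uniform. Make $(u,x,y_u(x))$ decisive and $(u,x,-y_u(x))$ neutral.

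**Proposition 4.1.** If $\widehat u$ is the row returned by a learner, its expected regret under this distribution is at least
$$\tfrac14-\tfrac\nu2-5\delta-\mathbb P\{\widehat u=u^*\}-o(1).$$

*Proof.* We have $\mathbb EV^*\ge\mathbb E\,W_{u^*}(V,f)=1-\nu/2$.

Fix $u\ne u^*$ and an assignment $g$. Then $W_u(V,g)$ is a $\mu$-weighted average of independent variables, each uniform on $\{1/2,1\}$. Since $\mu(x)\le2/n^r$, Hoeffding's inequality gives
$$\mathbb P\{W_u(V,g)>\tfrac34+\delta\}\le\exp(-4\delta^2n^r).$$
Take a union bound over at most $J2^{rn}$ pairs $(u,g)$, and apply (1). With probability $1-o(1)$, every policy that chooses a row other than $u^*$ has value at most $3/4+5\delta$. Every remaining policy has value at most $1$, and the claim follows. ∎

**Proposition 4.2.** Under Hypothesis 1, every efficient learner with $T\le n^{5r/4-1}$ has $\mathbb P\{\widehat u=u^*\}=o(1)$.

*Proof.* Put $\tau=\lceil n^{3r/4-1/2}\rceil$ and $M=\lfloor n^{(r-1)/2}\rfloor$. Given a challenge of length $M$, the circuit chooses $u^*$ uniformly and simulates all other rows itself. It prepares $\tau$ rounds for row $u^*$ as follows.

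1. Draw $3\tau$ independent uniform points of $X$. Call a value *repeated* if it occurs at least twice.
2. Replace the $l$-th repeated value, at all its occurrences, by the $l$-th challenge point. Replace the other values by uniformly random distinct points, different from the challenge points just used.
3. At each challenge point that was used, let $y_{u^*}$ be the challenge sign. At all other points use independent uniform signs. Make the states decisive or neutral accordingly.
4. Apply the acceptance step independently to the $3\tau$ entries, and use the first $\tau$ accepted entries for the rounds in row $u^*$.

The circuit outputs $0$ if the challenge points are not distinct, if there are more than $M$ repeated values, or if fewer than $\tau$ entries are accepted. Each of these events has probability $o(1)$. The first has probability at most $M^2/n^r\le1/n$. For the second, the expected number of equal pairs is $O(\tau^2/n^r)=O(n^{r/2-1})=o(M)$. For the third, the expected number of accepted entries is $3\tau/2$.

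Otherwise the circuit runs the learner. It stops and outputs $1$ if the learner requests more than $\tau$ rounds in row $u^*$. It also outputs $1$ if the learner returns $\widehat u=u^*$. In all other cases it outputs $0$.

Step 2 relabels the distinct values by a uniformly random injection into $X$. Up to total variation distance $o(1)$, the relabelled sequence thus still consists of independent uniform points.

*Planted challenge.* The signs at repeated points have the prescribed joint law. A point that is not repeated is visited at most once. That visit returns an independent fair coin regardless of the point's sign, and the sign is used nowhere else. Giving such points uniform signs therefore leaves the learner's view unchanged. So the circuit outputs $1$ with probability at least $\mathbb P\{\widehat u=u^*\}-o(1)$.

*Null challenge.* Now all signs in all rows are independent and uniform. Up to an error $o(1)$, the simulation is a stopped version of a run that is independent of $u^*$. In that run, at most $T/\tau$ rows receive more than $\tau$ rounds. So the circuit outputs $1$ with probability at most
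$$\frac{T}{J\tau}+\frac1J+o(1)\le n^{-1/2}+n^{-r/2}+o(1)=o(1).$$

By Hypothesis 1, the two output probabilities differ by $o(1)$. ∎

Propositions 4.1 and 4.2 prove part (b), since the worst-case regret is at least the average regret.

For part (c), make every final state decisive, so that $V^*=1$. The learner visits at most $T$ final states, and any policy reaches these with total probability at most $2T/n^r$. Given the observations, either action at an unvisited state has expected reward $1/2$. The returned policy thus has expected value at most $1/2+T/n^r$. ∎

## 5 The Separations

**Theorem 3.** Fix $\eta\in(0,1/20)$. Each statement below holds for a family of three-stage causal MDPs with known transitions and $S\to\infty$ states, for all sufficiently large members of the family.

1. Assume Hypothesis 1. There is a family with boundedly many actions per state on which:
   - some learner has regret at most $\eta$ with $S^\eta$ rounds;
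   - every efficient learner has regret at least $1/2-\eta$ with $S^{1/2-\eta}$ rounds;
   - some efficient learner has regret at most $\eta$ with $S^{1/2}$ rounds.
2. Assume Hypothesis 1. There is a family with at least two actions at every state on which:
   - some learner has regret at most $1/8+\eta$ with $S^{2/3+\eta}$ rounds;
   - every learner has regret at least $1/2-\eta$ with $S^{2/3-\eta}$ rounds;
   - every efficient learner has regret at least $1/4-\eta$ with $S^{5/6-\eta}$ rounds;
   - some efficient learner has regret at most $1/8+\eta$ with $S^{5/6}$ rounds.
3. Assume Hypothesis 2. There are a constant $c>0$, a family, and a budget $T=(\log S)^{O(1)}$ with $T\to\infty$ such that:
   - some learner has regret at most $\eta$ with $T$ rounds;
   - every efficient learner has regret at least $1/2-\eta$ with $2^{T^c}$ rounds.

*Proof.* Set $\delta=\eta/15$ and $\nu=\eta/2$. For the first two parts, fix an even $r>1/\eta$.

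On $\mathcal M_1$ we have $S=\Theta(n^r\log n)$. Hence $n=o(S^\eta)$, $S^{1/2-\eta}=o(n^{r/2-1})$ and $n^{r/2}=o(S^{1/2})$. Part 1 follows from Theorems 1 and 2(a).

On $\mathcal M_2$ we have $S=\Theta(n^{3r/2}\log n)$. Hence $n^{r+1/2}=o(S^{2/3+\eta})$ and $S^{2/3-\eta}=o(n^r)$. Also $S^{5/6-\eta}=o(n^{5r/4-1})$ and $n^{5r/4}=o(S^{5/6})$. Part 2 follows from Theorems 1, 2(b) and 2(c).

For part 3, use $\mathcal M_1$ with $r=\lceil n^\gamma\rceil$, where $\gamma=\kappa/6$. By Theorem 1(a), $T=n^2$ rounds suffice. Since $S\ge2^{n^\gamma}$, we have $T\le(\log_2S)^{2/\gamma}$.

There are $2^{rm}=2^{O(r^5)}$ labellings, so the transition table has size $2^{O(r^5)}$. Apply Lemma 4 with $M=\lfloor n^{r/4}\rfloor$. For an efficient learner, the resulting circuit has size $2^{O(n^{5\kappa/6})}\le2^{n^\kappa}$. Hypothesis 2 then forces regret at least $1/2-\nu-o(1)$ for every budget up to $M/4-1$. This range includes $2^{n^\gamma}=2^{T^{\gamma/2}}$. ∎

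**Remark 1 (the parameter $\lambda$).** Let $d^\pi$ be the distribution of the final state under policy $\pi$. The direct analogue of the parameter of [20] is
$$\lambda=\min_\rho\max_\pi\Big(\sum_i d^\pi_i\sqrt{m_i/\rho_i}\Big)^2,$$
where $\rho$ ranges over mixtures of these distributions and the $m_i\ge1$ are the causal parameters. On $\mathcal M_2$, a uniformly random policy reaches each of the $k$ final states with probability at least $(1-\delta)/k$. Since $\sum_i\rho_i^{-1/2}\ge k^{3/2}$, we get $\lambda=\Omega(k)=\Omega(S/\log S)$. Thus $\lambda$ describes neither the statistical exponent $2/3$ nor the computational exponent $5/6$ at this accuracy.

**Remark 2 (two stages with a shared mechanism).** In $\mathcal M_1$ the only decision is made at the middle state. It can therefore be read as a two-stage MDP whose causal graphs share one reward mechanism, with parents $(x,\sigma)$. Sharing that mechanism produces both the statistical saving and the computational obstacle.

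**Remark 3 (an assumption is needed).** If $\mathrm{NP}\subseteq\mathrm{P/poly}$, then Step 3 can be carried out efficiently over $\mathcal K_{\rm asg}$, and the gaps on our families disappear.

## 6 Conclusion and Future Work

We showed that, under sparse LPN, the intervention complexity of a fixed three-stage causal MDP cannot be attained efficiently, even up to a polynomial. Planning in our instances is easy, and in $\mathcal M_1$ uniform exploration collects all the information that is needed. The hard step is to turn the observations into a policy.

Our separations have two limits. Each family is tuned to a fixed accuracy, so they say nothing about the leading constant of the regret as $T\to\infty$. They also use the fact that, as in [20], the reward arrives only at the last stage. It would be interesting to know whether a gap that survives preprocessing can be obtained without these restrictions. A further question is whether some MDP separates $S^\eta$ from $S^{1-\eta}$ rounds.

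## Appendix A Proof of Lemma 1

### A.1 A Uniformly Random Box

Write $\mathrm{glob}(v)=\max_f\mathbb E_x\,v(x,f(x))$, where $x$ is uniform in $X$. The next lemma is a form of the sampling theorem for dense constraint satisfaction problems [12, 4, 1]. We include the classical best-response proof in the form that we need.

**Lemma 5.** If the entries of $B$ are independent and uniform in $[n]$, then for every $v:X\times\{\pm1\}\to[0,1]$,
$$\mathbb E\,\mathrm{loc}_B(v)\le\mathrm{glob}(v)+\delta.$$

*Proof.* Write $\mathrm{val}_B(\alpha)=\mathbb E_j\,v(B(j),\alpha(j))$. For an assignment $f$, let $\mathrm{val}_B(f)$ denote the value of its induced labelling. Draw independent uniform indices $j^{i,h}\in[m]^r$ for $i\in[r]$ and $h\in[t]$.

Start with an optimal labelling $\alpha$ of $B$, and modify it in steps $i=1,\dots,r$. In step $i$, let $\beta_h$ be the product of the current labels selected by $j^{i,h}$ in the coordinates other than $i$. For $z\in[n]$, let $x^h(z)$ be the point $B(j^{i,h})$ with its $i$-th coordinate replaced by $z$. Define
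$$f_i(z)=\arg\max_{a\in\{\pm1\}}\ \frac1t\sum_{h=1}^t v\big(x^h(z),a\beta_h\big), \tag{4}$$
breaking ties in favour of $+1$. Then replace every label $\alpha_{i,l}$ by $f_i(B_{i,l})$.

With the labels in the other coordinates fixed, we can write $\mathrm{val}_B(\alpha)=\frac1m\sum_lG_l(\alpha_{i,l})$. Here $G_l(a)$ is the average of $v$ over the indices with $j_i=l$ when $\alpha_{i,l}=a$.

Condition on $B$ and on the indices used in earlier steps. At $z=B_{i,l}$, the average in (4) is a mean of $t$ independent $[0,1]$-valued variables with expectation $G_l(a)$. Its expected absolute error is at most $1/(2\sqrt t)$. The new label loses at most the sum of the two absolute errors, for $a=+1$ and $a=-1$. So step $i$ loses at most $1/\sqrt t$ in expectation. The resulting assignment $f$ satisfies
$$\mathbb E\,\mathrm{val}_B(f)\ge\mathbb E\,\mathrm{loc}_B(v)-r/\sqrt t. \tag{5}$$

Now condition instead on all the indices $j^{i,h}$ and on the entries of $B$ that they select. At most $rt$ entries are selected in each coordinate, and the other entries remain independent and uniform. Given this information, each $f_i$ is determined by its $t$ signs $\beta_h$. Hence $f$ belongs to a fixed family $\mathcal F$ of at most $2^{rt}$ assignments.

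Fix $g\in\mathcal F$. At most a fraction $r^2t/m$ of all indices use a selected entry, and for every other index the point $B(j)$ is uniform. The conditional mean of $\mathrm{val}_B(g)$ is therefore at most $\mathrm{glob}(v)+r^2t/m$.

Changing one of the $rm$ entries of $B$ changes $\mathrm{val}_B(g)$ by at most $1/m$. By the bounded differences inequality, $\mathrm{val}_B(g)$ is subgaussian with variance proxy $r/(4m)$. Taking the maximum over $\mathcal F$ gives
$$\mathbb E\,\mathrm{val}_B(f)\le\mathrm{glob}(v)+\frac{r^2t}m+r\sqrt{\frac tm}. \tag{6}$$

By the choice of $t$ and $m$, the three error terms in (5) and (6) are at most $\delta/3$, $\delta^2/9$ and $\delta/3$. Their sum is at most $\delta$. ∎

### A.2 A Short List of Boxes

Let $\mathcal B$ consist of $N=\lceil C\delta^{-3}rn^r\ln n\rceil$ independent uniform boxes.

For a fixed $x$, the number $\mu(x)$ is an average of $N$ independent $[0,1]$-valued variables with mean $n^{-r}$. By the Chernoff bound, property 1 fails with probability at most
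$$2n^r\exp\big(-\delta^2Nn^{-r}/3\big)=o(1).$$

Next, consider the functions $v'$ whose values are multiples of $\delta$. There are at most $(1+1/\delta)^{2n^r}$ of them. By Lemma 5 and Hoeffding's inequality, each satisfies
$$\mathbb E_{B\in\mathcal B}\,\mathrm{loc}_B(v')\le\mathrm{glob}(v')+2\delta$$
except with probability $\exp(-2\delta^2N)$. With probability $1-o(1)$, all of them satisfy it.

Fix a list for which both conclusions hold. Given any $v$, round its values down to multiples of $\delta$ to obtain $v'$. Then
$$\mathbb E_{B\in\mathcal B}\,\mathrm{loc}_B(v)\le\mathrm{glob}(v')+3\delta\le\mathrm{glob}(v)+3\delta\le\max_f\ \mathbb E_{x\sim\mu}\,v(x,f(x))+4\delta,$$
where the last step uses property 1. This proves Lemma 1. ∎
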